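\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\SO}{\mathrm{SO(3)}}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\bR}{\mathbb R}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\di}{\mathrm d}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{pf}{\par\noindent{\em Proof}: }{\hfill$\square$\par\medskip}

\title{\bf Divergence and Stability of the Variational Attitude and Bias Estimator in the Presence of White Measurement Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

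\begin{document}
\maketitle

\begin{abstract}
Nonlinear estimators of rigid body attitude and gyro bias are meant for noisy sensors, but their stability is usually proved with the noise removed. This work examines their global behavior under white measurement noise. For a body at rest or near a steady spin, the variational attitude estimator is shown to diverge with probability one, from every initial state and for arbitrarily weak noise. No choice of inertia, dissipation, weights or scalar bias gain prevents this. The nonlinear complementary filter has a positive noise threshold instead. For a body at rest with isotropic sensors, we find exactly when this filter has a stationary regime, when it diverges, and the exponent of the power law obeyed by its bias error. Finally, a proportional correction whose gain grows slowly with the bias estimate is shown to stabilize both estimators at every noise level and along every motion with bounded angular velocity and acceleration. All moments of the error then stay bounded, and the long-run mean square error is at most a constant times the noise variance, from every initial state. This correction uses no knowledge of the noise and no bound on the bias.
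\end{abstract}

\section{Introduction}\label{s1}
The variational attitude estimator of Izadi and Sanyal \cite{IS} treats the measurement residuals as a dissipative mechanical system. Izadi, Viswanathan, Sanyal, Silvestre and Oliveira \cite{source} added an integrator that estimates a constant gyro bias. Their aim was an estimator that is stable for arbitrary motion, uncertain initial states and noise of unknown statistics. Their Lyapunov analysis assumes perfect measurements, and the effect of noise is examined by simulation. The nonlinear complementary filter of Mahony, Hamel and Pflimlin \cite{MHP} has the same integrator and the same kind of guarantee.

We ask whether these guarantees survive white noise, the usual sensor model in Kalman filtering. The answers are as follows.
\begin{enumerate}
\item[(1)] If the body is at rest or near a steady spin, the bias estimate of the variational estimator tends to infinity almost surely, however weak the noise is. The long-run mean attitude error is at least $90^\circ$ (Theorem \ref{div}). The same holds with any stable strictly proper filter, acting in the inertial frame, in place of the mechanical one.
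\item[(2)] The complementary filter has three regimes. For a body at rest with isotropic sensors, they are determined by one explicit number, which is also the exact exponent of the tail of the bias error (Theorem \ref{thr}).
\item[(3)] A scheduled proportional correction makes both estimators globally stable in every moment, at every noise level, with mean square error of the order of the noise variance. For weak noise, a constant proportional gain is enough. The unmodified variational estimator is also stable for weak noise if the body tumbles persistently, so some restriction on the motion in (1) is necessary (Theorem \ref{stab}).
\end{enumerate}

The mechanism is not visible in the linearization. A large bias error makes the attitude estimate spin rapidly, and the component of the innovation along the spin axis averages to zero. The size of the bias error is then driven by integrated noise, like the distance of a three-dimensional random walk from the origin. A proportional correction creates a restoring drift of just the order needed to compete with this effect. A correction that first passes through an inertia does not.

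Deterministic robustness of attitude observers has been studied extensively. Berkane and Tayebi \cite{BT} construct a vanishing disturbance that prevents a smooth gradient observer from converging. Stronger noise-free guarantees are obtained by projecting the bias estimate \cite{Grip}, by hybrid switching \cite{BAT}, or by leaving $\SO$ \cite{MS}. Zlotnik and Forbes \cite{ZF} pass the innovation through a general linear filter. In the stochastic setting, Barrau and Bonnabel \cite{BB} show, for invariant filters on a compact group and under conditions on the noise, that almost global convergence without noise implies convergence to a stationary distribution with noise. That result has no bias state, and Theorem \ref{div} shows that the analogous implication fails when one is added. Hashim, Brown and McIsaac \cite{HBM} obtain semi-global mean square boundedness under Brownian gyro noise, using leakage in the bias update. Galante \cite{Gal} studies stochastic stability and stationary statistics for a class of nonlinear attitude observers. The single-axis analogue is the noisy phase-locked loop \cite{Vit}. We know of no earlier form of the results (1)--(3).

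Our method of removing fast oscillations from a Lyapunov function by successive corrections comes from work on oscillator and rotor chains by Hairer and Mattingly \cite{HM}, Hairer \cite{Hai}, and Cuneo, Eckmann and Poquet \cite{CEP}. In particular, \cite{Hai} finds a critical temperature and algebraic tails in a model of two oscillators. The use of powers of the radius as test functions for drifts of order $1/r$ goes back to Lamperti \cite{Lam}.

Section \ref{s2} gives the measurement model and Section \ref{s3} the estimators. Section \ref{s4} analyzes their dynamics when the bias error is large. The three results are proved in Sections \ref{s5}, \ref{s6} and \ref{s7}. Section \ref{s8} concludes and states the limits of the analysis.

\section{Measurement Model}\label{s2}
The attitude $R(t)\in\SO$ satisfies $\dot R=R\Omega^\times$, where $x^\times y=x\times y$. Throughout, $\Omega$ is a deterministic $C^1$ function, and $\Omega$ and $\dot\Omega$ are bounded. Known constant inertial vectors $e_1,\dots,e_J$, not all collinear, are measured in the body frame together with the angular velocity:
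\begin{equation}\label{meas}
u_j^m\,\di t=R\T e_j\,\di t+\sigma_j\,\di B_j,\qquad
\Omega^m\di t=(\Omega+\beta)\,\di t+\sigma_0\,\di B_0 .
\end{equation}
Here $\beta\in\bR^3$ is the constant bias, $B_0,\dots,B_J$ are independent standard Brownian motions in $\bR^3$ with filtration $\cF_t$, $\sigma_0\ge0$, and $\sigma_1,\dots,\sigma_J>0$.

Let $E=[e_1\ \cdots\ e_J]$, let $W$ be a symmetric positive definite weight matrix, and let $w_j$ be the columns of $EW$. Define
\begin{equation}\label{KMN}
K=EWE\T=\sum_jw_je_j\T,\qquad M=\sum_j\sigma_j^2w_jw_j\T,\qquad N=(\tr M)I-M .
\end{equation}
The matrices $K$ and $M$ are positive semidefinite and have the rank of $E$, which is at least two. Hence $N$ is positive definite.

For a real It\^o process $V$, we write $\cD V$ for its drift and $\Gamma(V)$ for the rate of its quadratic variation. Drift inequalities are integrated by localization and Fatou's lemma without further comment. The letters $C$ and $\kappa$ denote positive constants that may change from line to line. They may depend on the gains, the sensors, $\beta$ and the bounds on the motion, but not on time or on the initial state, which is deterministic. We fix a smooth function $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi'>0$ on $(0,1)$ and $\chi=1$ on $[1,\infty)$.

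\section{Attitude State and Bias Estimation with Noisy Measurements}\label{s3}
Let $\di S=\sum_j(\hat R\T w_j)\times u_j^m\,\di t$ be the innovation. Consider the estimator
\begin{align}
\di\hat R&=\hat R\circ\big(\Omega^m\di t-(\hat\beta+\omega)\,\di t-k\,\di S\big)^\times,
\qquad \di\hat\beta=\gamma\,\di S,\label{est}\\
m\,\di(\hat R\omega)&=\hat R\,(\di S-D\omega\,\di t),\label{om}
\end{align}
where $m,\gamma>0$, $k\ge0$, and $D$ is positive definite. The symbol $\circ$ denotes the Stratonovich product, which keeps $\hat R$ on $\SO$. The other integrals are It\^o integrals. For constant $k$ they equal the Stratonovich integrals. Indeed, for an orthonormal basis $(\epsilon_i)$, the correction to $S$ is a sum of multiples of $\sum_i(u\times(u\times\epsilon_i))\times\epsilon_i=0$ with $u=\hat R\T w_j$, and the correction to $\int\hat R\,\di S$ is a multiple of $\hat R(\di S\times\di S)=0$.

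Along smooth paths, $\frac{\di}{\di t}(\hat R\omega)=\hat R(\dot\omega+\hat\Omega\times\omega)$, where $\dot{\hat R}=\hat R\hat\Omega^\times$. Thus the case $k=0$ is the \emph{variational estimator} of \cite{source}, with the choices $\Phi(x)=x$ and $P=I/\gamma$ made in the simulation there. Replacing \eqref{om} by $\omega=0$ and taking $k>0$ gives the \emph{complementary filter} of \cite{MHP}. The gain $k$ will be either constant or scheduled according to
\begin{equation}\label{sched}
k=k_0\big(1+|\hat\beta|^2\big)^{1/10},\qquad k_0>0 .
\end{equation}

Put $Q=\hat RR\T$, $\tilde\beta=\beta-\hat\beta$ and $v=\hat R\omega$. For a function $f$ of $\hat R$, define
\[
x\cdot\nabla f=\frac{\di}{\di\theta}f\big(e^{\theta x^\times}\hat R\big)\Big|_{\theta=0},\qquad
\Delta_N=\sum_{i,j}N_{ij}\nabla_i\nabla_j,\qquad \Delta=\Delta_I .
\]
The noise-free Wahba cost and its gradient are
\[
U=\tr K-\tr(KQ),\qquad s=\nabla U=\sum_jw_j\times Qe_j .
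\]
By L\'evy's theorem, $\eta=\sum_j\sigma_j\int w_j\times\hat R\,\di B_j$ and $\eta_0=\int\hat R\,\di B_0$ are independent Brownian motions with covariances $N$ and $I$. Since $\hat R\,\di S=s\,\di t+\di\eta$, the estimator becomes
\begin{align}
\di\hat R&=\hat R(\Omega+\tilde\beta)^\times\di t+\big(\sigma_0\,\di\eta_0-k\,\di\eta-(v+ks)\,\di t\big)^\times\circ\hat R,\label{eR}\\
\di\tilde\beta&=-\gamma\hat R\T(s\,\di t+\di\eta),\label{eb}\\
m\,\di v&=(s-\hat RD\hat R\T v)\,\di t+\di\eta.\label{ev}
\end{align}
Solutions exist for all time, because \eqref{eb} has bounded coefficients and \eqref{ev} has linear growth.

Sections \ref{s4} and \ref{s5} use only the following property of \eqref{ev}.
\begin{itemize}
\item[(F)] The vector $v$ is a fixed linear function of a finite-dimensional It\^o process $z$. The diffusion coefficient of $z$ is bounded, and its drift $f_z$ satisfies $|f_z|\le C(1+|z|)$ and $z\cdot f_z\le C-\lambda|z|^2$ for some $\lambda>0$.
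\end{itemize}
This covers \eqref{ev}, the case $v=z=0$, and, in suitable coordinates, every stable strictly proper linear filter with input $\hat R\,\di S$. Under (F), It\^o's formula gives $\cD e^{\kappa|z|^2}\le C-e^{\kappa|z|^2}$ for small $\kappa$. Therefore
\begin{equation}\label{gauss}
\bE\big[e^{\kappa|z_{t+u}|^2}\,\big|\,\cF_t\big]\le e^{\kappa|z_t|^2}+C\qquad(t,u\ge0).
\end{equation}

We also recall the critical points of $U$; see \cite{IS,MHP}. If $x$ is the vector part of a unit quaternion for $Q$, then $U=2x\T((\tr K)I-K)x$. So if $K$ has distinct eigenvalues, $U$ has exactly four critical points $Q_0=I,Q_1,Q_2,Q_3$. They are nondegenerate, their values satisfy $0=u_0<u_1<u_2<u_3$, and the Hessian has a negative direction at $Q_1$, $Q_2$ and $Q_3$.

\section{Estimator Dynamics at Large Bias Error}\label{s4}
\subsection{Averaging over the Spin of the Attitude Estimate}
Fix a constant vector $\Omega_0$ and define
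\[
\Omega_1=\Omega-\Omega_0,\quad c=\tilde\beta+\Omega_0,\quad r=|c|,\quad n=c/r,\quad a=\hat Rn,\quad p=Rn,\quad \alpha=a\cdot Na .
\]
When $r$ is large, $\hat R$ spins at rate about $r$ around its axis $n$. For a function $f(t,\hat R,c)$, let $f_\theta$ be its value at $(t,\hat Re^{\theta n^\times},c)$, and put
\[
\partial f=\frac{\di f_\theta}{\di\theta}\Big|_{\theta=0}=a\cdot\nabla f,\qquad
\bar f=\frac1{2\pi}\int_0^{2\pi}f_\theta\,\di\theta,\qquad
\cI f=\frac1{2\pi}\int_0^{2\pi}\theta\,(f_\theta-\bar f)\,\di\theta .
\]
Integration by parts gives $\partial\cI f=f-\bar f$. Left and right multiplications commute, so averaging commutes with $\nabla$. The average of $\hat R$ is $an\T$, and hence
\[
\bar U=\tr K-a\cdot Kp,\qquad \nabla\bar U=Kp\times a .
\]
Set
\[
\tilde U=U-\bar U,\qquad G=\overline{|\nabla\tilde U|^2},\qquad \Sigma=\overline{\hat R\T s}=n\times R\T Ka .
\]
Note that $|\Sigma|\le\|K\|$ and $\overline{|s|^2}=G+|\nabla\bar U|^2$. We use the operators
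\begin{align*}
\cL&=\partial_t+(\hat R\Omega_1-v-ks)\cdot\nabla+\tfrac12(k^2\Delta_N+\sigma_0^2\Delta),\\
\cA&=\partial_t-(v+k\nabla\bar U)\cdot\nabla+\tfrac12(k^2\Delta_N+\sigma_0^2\Delta).
\end{align*}

Say that $f(t,\hat R,c)$ has \emph{order} $q$ if, on $r\ge1$, its derivatives of order $j$ in $c$, any order in $\hat R$, and order at most one in $t$ are $O(r^{q-j})$. The process $c$ has bounded coefficients, and its covariation rate with $\hat R$ is $O(k)$. So It\^o's formula gives, for $f$ of order $q$,
\begin{equation}\label{ito}
\cD f=r\,\partial f+\cL f+O\big((1+k)r^{q-1}\big).
\end{equation}
The following lemma removes the oscillation from the drift of a function of $r$.

\begin{lemma}\label{avg}
Assume (F), and let $k$ be constant or given by \eqref{sched}. Let $F$ be smooth on $[1,\infty)$ with $F^{(j)}=O(r^{q-j})$ for $j\ge1$. Let $\psi(a,p,c)$ be smooth, with derivatives of order $j$ in $c$ and any order in $(a,p)$ bounded by $O(r^{-j})$. Put $f=\tilde U+\psi$ and
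\begin{equation}\label{V}
V=F(r)+\gamma\frac{F'(r)}{r}\,f-\gamma\frac{F'(r)}{r^2}\,\cI\cL f .
\end{equation}
Then, on $r\ge1$,
\begin{equation}\label{DV}
\begin{split}
\cD V={}&\frac{\gamma^2}{2}\Big[\alpha F''+(\tr N-\alpha)\frac{F'}r\Big]
+\gamma\frac{F'}r\big[-kG+\cA\psi+\Omega_1\cdot\Sigma\big]\\
&+O\big((1+k)^4(1+|z|^2)r^{q-3}\big).
\end{split}
\end{equation}
\end{lemma}
\begin{pf}
Since $n\cdot\hat R\T s=\partial U$, equation \eqref{eb} gives
\[
\cD F=-\gamma F'\partial U+\tfrac12\gamma^2\big[\alpha F''+(\tr N-\alpha)F'/r\big].
\]
We have $\partial\bar U=\partial\psi=0$. By \eqref{ito}, the second term of \eqref{V} therefore has drift
\[
\gamma F'\partial U+\gamma(F'/r)\cL f+O\big((1+k)r^{q-3}\big).
\]
The function $\cI\cL f$ is a linear combination of $1$, $k$, $k^2$ and the components of $v$, with coefficients of order $0$. The gain \eqref{sched} has order $1/5$ and is comparable to $r^{1/5}$. By \eqref{ito}, (F) and the product rule, the third term of \eqref{V} has drift
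\[
-\gamma(F'/r)\big(\cL f-\overline{\cL f}\big)+O\big((1+k)^4(1+|z|^2)r^{q-3}\big).
\]

It remains to compute $\overline{\cL f}$. The functions $\partial_t\tilde U$, $\nabla\tilde U$, $\Delta_N\tilde U$ and $\Delta\tilde U$ have zero average. Also $\overline{s\cdot\nabla\tilde U}=G$, because $s=\nabla\bar U+\nabla\tilde U$. If $\partial g=0$, then $\nabla g$ is constant under the spin and orthogonal to $a$, so
\begin{equation}\label{zero}
\overline{\hat R\Omega_1\cdot\nabla g}=(n\cdot\Omega_1)\,a\cdot\nabla g=0 .
\end{equation}
Taking $g=\bar U$ and $g=\psi$ gives $\overline{\cL\tilde U}=-kG+\Omega_1\cdot\Sigma$ and $\overline{\cL\psi}=\cA\psi$. Adding the three drifts proves \eqref{DV}.
\end{pf}

The restoring term $G$ has the following properties.

\begin{lemma}\label{Glem}
The function $G$ is a smooth function of $(a,p)$, with $0\le G\le4\|K\|^2$. At every zero of $G$, we have $\nabla G=0$ and $\Delta_NG>0$. If $K=I$, then $G=1+x+\frac12(1-x^2)$, where $x=a\cdot p$. If $K$ has distinct eigenvalues, then $G+|\nabla\bar U|^2\ge\kappa$.
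\end{lemma}
\begin{pf}
Let $(f_1,f_2,p)$ be a right-handed orthonormal frame, and put $h_i=Kf_i$ and $g_i=Qf_i$. Then $\nabla\tilde U=h_1\times g_1+h_2\times g_2$, which gives the bound. The spin rotates $g_1$ and $g_2$ about $a$, so $\overline{g_ig_i\T}=\frac12(I-aa\T)$ and $\overline{g_2g_1\T}=\frac12a^\times$. With $h=h_1\times h_2$, it follows that
\begin{equation}\label{Gf}
G=\tfrac12\sum_{i=1}^2\big(|h_i|^2+(a\cdot h_i)^2\big)+a\cdot h .
\end{equation}
This proves smoothness and the formula for $K=I$.

The quantity $\frac12(|h_1|^2+|h_2|^2)$ is at least $|h|$, and it is positive because $K$ has rank at least two. Hence $G=0$ forces $h\ne0$ and $a=-h/|h|$. As functions of $a$, both $G$ and $G-|h|-a\cdot h$ are nonnegative and vanish at this point. So $\nabla G=0$ there, and
\[
\Delta_NG\ge\Delta_N(a\cdot h)=h\cdot\big(N-(\tr N)I\big)a=|h|(\tr N-\alpha)>0 .
\]
Finally, if $G+|\nabla\bar U|^2=\overline{|s|^2}$ vanishes, then $U$ has a circle of critical points. This is impossible when $K$ has distinct eigenvalues, and compactness gives the last claim.
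\end{pf}

\subsection{Reachability of Large Bias Errors}
The next estimate is a quantitative form of the usual support property of a nondegenerate It\^o process.

\begin{lemma}\label{tube}
For every $\cF_t$-measurable vector $x$,
\[
\bP\big(|c_{t+1}-c_t-x|<1\,\big|\,\cF_t\big)\ge e^{-C(1+|x|^2)} .
\]
\end{lemma}
\begin{pf}
For $0\le u\le1$, put $y_u=1-|c_{t+u}-c_t-ux|^2$. The process $c$ has bounded coefficients and covariance rate at least $\gamma^2\lambda_{\min}(N)I$. Where $y>0$, we thus have $\cD y\ge-C(1+|x|)$ and $\Gamma(y)\ge\kappa(1-y)$. Consequently
\[
\cD(y^3)=3y^2\cD y+3y\Gamma(y)\ge y\big(\kappa-C(1+|x|)y\big)\ge-C(1+|x|^2)y^3 .
\]
The function $\max(y,0)^3$ is $C^2$, is at most $\one\{y>0\}$, and equals $1$ at $u=0$. Gronwall's inequality for its conditional expectation proves the claim.
\end{pf}

\section{Divergence of the Variational Attitude Estimator}\label{s5}
When $k=0$, the restoring term is absent from \eqref{DV}. Moreover, the form of $N$ in \eqref{KMN} gives
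\begin{equation}\label{tri}
\tr N-2\alpha=2\,a\cdot Ma\ge0 .
\end{equation}
Thus the noise across the spin axis is always at least as strong as the noise along it, whatever the sensors and weights. These two facts lead to the main result.

\begin{theorem}\label{div}
Let $k=0$ and assume (F), as holds for the variational estimator with any $m$, $D$, $W$ and $\gamma$. Suppose that $\sigma_0>0$ or that the $e_j$ span $\bR^3$. There are $\rho,\mu>0$ with the following property. If $|\Omega(t)-\Omega_0|\le\rho$ for some constant $\Omega_0$ and all $t\ge t_0$, then for every initial state:
\begin{enumerate}
\item[(i)] $|\hat\beta_t|\to\infty$ almost surely.
\item[(ii)] There is $r_0$ such that, whenever $t\ge t_0$ and $r_t>\ell\ge r_0$,
\[
\bP\Big(\inf_{u\ge t}r_u<\ell\,\Big|\,\cF_t\Big)\le C\,(\ell/r_t)^\mu\big(1+|z_t|^2/r_t^2\big).
\]
\item[(iii)] The principal angle $\vartheta$ of $Q$ satisfies $\liminf_{T\to\infty}\frac1T\int_0^T\bE\,\vartheta_t\,\di t\ge\pi/2$.
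\item[(iv)] If $\Omega(t)\to\Omega_0$, then $\bE|\tilde\beta_t|^2/t\to\gamma^2\tr N$.
\end{enumerate}
\end{theorem}
\begin{pf}
\emph{Step 1: a supermartingale.} Let $\varphi=a\cdot Ma$. Apply Lemma \ref{avg} with $F=r^{-\mu}$ and $\psi=\theta\varphi$, where $\theta,\mu>0$ are to be chosen. By \eqref{tri},
\begin{equation}\label{br}
\cD V=-\mu\gamma r^{-\mu-2}\Big[\gamma\varphi+\theta\cA\varphi-\tfrac12\mu\gamma\alpha+\Omega_1\cdot\Sigma+O\big((1+|z|^2)/r\big)\Big].
\end{equation}
On functions of $a$, the operator $\Delta$ is the Laplacian of the unit sphere. Therefore
\[
\cA\varphi=-2v\cdot(a\times Ma)+\sigma_0^2(\tr M-3\varphi).
\]
Since $|Ma|^2\le\|M\|\varphi$, Young's inequality gives $2\theta|v||Ma|\le\gamma\varphi/4+C_1\theta^2|z|^2$. If $3\theta\sigma_0^2\le\gamma/4$, it follows that
\[
\gamma\varphi+\theta\cA\varphi\ge\tfrac12\gamma\lambda_{\min}(M)+\theta\sigma_0^2\tr M-C_1\theta^2|z|^2 .
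\]
Condition (F) gives
\[
\cD\big(r^{-\mu-2}|z|^2\big)\le r^{-\mu-2}\Big[C_2-2\lambda|z|^2+O\big((1+|z|^2)/r\big)\Big].
\]
Here $C_1$ and $C_2$ do not depend on $\theta$ or $\mu$. Put $C_3=(C_1+1)/(2\lambda)$ and
\[
V_1=V+\mu\gamma C_3\theta^2r^{-\mu-2}|z|^2,\qquad
b_\theta=\tfrac12\gamma\lambda_{\min}(M)+\theta\sigma_0^2\tr M-C_2C_3\theta^2 .
\]
For $t\ge t_0$, we obtain
\[
\cD V_1\le-\mu\gamma r^{-\mu-2}\Big[b_\theta+\theta^2|z|^2-\tfrac12\mu\gamma\tr N-\|K\|\rho-C(1+|z|^2)/r\Big].
\]
By hypothesis, $\lambda_{\min}(M)>0$ or $\sigma_0>0$. So we can fix a small $\theta$ with $b_\theta>0$. Next choose $\mu$ and $\rho$ with $\frac12\mu\gamma\tr N+\|K\|\rho\le b_\theta/2$. By \eqref{V}, $V=r^{-\mu}+O(r^{-\mu-2}+|z|r^{-\mu-3})$. Hence, for a large $r_0$,
\begin{equation}\label{sup}
\cD V_1\le0,\qquad \kappa r^{-\mu}\le V_1\le Cr^{-\mu}(1+|z|^2/r^2)\qquad(r\ge r_0,\ t\ge t_0).
\end{equation}
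Optional stopping at the first visit to $r=\ell$ proves (ii).

\emph{Step 2: \eqref{sup} implies divergence.} Fix $\ell\ge r_0$ and $Z>0$, and let $j\ge t_0$ be an integer. Apply Lemma \ref{tube} with $x$ of length $L+1\ge2$ in the direction of $c_j$, or in any direction if $c_j=0$. It shows that $r_{j+1}>L$ with conditional probability at least $p_L=e^{-CL^2}$.

On $\{|z_j|\le Z\}$, the bound \eqref{gauss} gives $\bP(|z_{j+1}|>C_ZL\mid\cF_j)\le p_L/2$, with $C_Z$ independent of $L$. Choose $L>\ell$ so large that the bound in (ii) is at most $1/2$ when $r_t>L$ and $|z_t|\le C_ZL$. The event $H_\ell=\{\liminf r_t\ge\ell\}$ then satisfies
\[
\bP(H_\ell\mid\cF_j)\ge p_L/4\quad\text{on }\{|z_j|\le Z\}.
\]
By L\'evy's zero-one law, $H_\ell$ occurs almost surely on $\{\liminf_j|z_j|<Z\}$. By \eqref{gauss} and Fatou's lemma, $\liminf_j|z_j|<\infty$ almost surely. Since $Z$ and $\ell$ are arbitrary, (i) follows.

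\emph{Step 3: size of the errors.} By (i), \eqref{gauss} and the Cauchy--Schwarz inequality,
\begin{equation}\label{van}
\bE\big[(1+|z_t|^2)/(1+r_t)\big]\to0 .
\end{equation}
For a smooth function $f(Q)$, the bounded process $\chi(r-1)\cI f/r$ has drift $f-\bar f+O((1+|z|)/(1+r))$. So the time average of $\bE(f-\bar f)$ tends to zero. By uniform approximation, this also holds for $f=\vartheta$. Along a spin circle, the scalar part of a unit quaternion for $Q$ is $A\cos((\theta-\theta_0)/2)$ with $|A|\le1$. Hence $\vartheta\ge|\theta-\theta_0|$ when $|\theta-\theta_0|\le\pi$. This gives $\bar\vartheta\ge\pi/2$ and proves (iii).

Finally, take $F=r^2$ and $\psi=0$ in Lemma \ref{avg}. The process $\chi(r-1)V$ equals $r^2+O(1+|z|)$, and its drift is
\[
\gamma^2\tr N+O\big(|\Omega_1|+(1+|z|^2)/(1+r)\big).
\]
Its quadratic variation rate is $O(1+r^2+|z|^2)$, so its local martingale part is a martingale. Taking expectations and using \eqref{van} proves (iv).
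\end{pf}

The rate in (iv) is the rate obtained by setting $s=0$ in \eqref{eb}. To leading order, the bias error grows as if the integrator received only noise. Part (ii) concerns acquisition: the probability of ever recovering from a bias error tends to zero as that error grows.

The same argument shows that no constant proportional gain works at all noise levels.

\begin{proposition}\label{large}
Assume (F) and let $k\ge0$ be constant. If $\gamma\lambda_{\min}(M)>4k\|K\|^2+\|K\|\sup_t|\Omega(t)|$, then $|\hat\beta_t|\to\infty$ almost surely from every initial state.
\end{proposition}
\begin{pf}
Take $\Omega_0=0$, $F=r^{-\mu}$ and $\psi=0$. The main part of the bracket in \eqref{br} becomes $\gamma\varphi-kG-\frac12\mu\gamma\alpha+\Omega\cdot\Sigma$. By Lemma \ref{Glem}, it is bounded below by a positive constant for small $\mu$. Adding a small multiple of $r^{-\mu-2}|z|^2$ to $V$ gives \eqref{sup}, and Step 2 above applies.
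\end{pf}

\section{Stability Threshold of the Complementary Filter}\label{s6}
Consider the complementary filter with constant $k>0$, for a body at rest. Let three orthonormal directions be measured with unit weights and common noise intensity $\sigma$, so that $K=I$ and $N=2\sigma^2I$. Define
\begin{equation}\label{delta}
\zeta=\frac{2k}{2k^2\sigma^2+\sigma_0^2},\qquad
g_*=1+\Big(1+\frac1\zeta\Big)\Big(\coth\zeta-\frac1\zeta\Big),\qquad
\delta=3-\frac{k\,g_*}{\gamma\sigma^2}.
\end{equation}
We show that a large bias error behaves like a Bessel process of dimension $\delta$. For a condition $H$ on the state, let $\pi_T\{H\}$ be the expected fraction of $[0,T]$ during which $H$ holds.

\begin{theorem}\label{thr}
In this setting, the following hold for every initial state.
\begin{enumerate}
\item[(i)] If $\delta>2$, then $|\hat\beta_t|\to\infty$ almost surely.
\item[(ii)] If $0\le\delta\le2$, then $\tilde\beta$ almost surely returns to a fixed ball at arbitrarily large times, but $\pi_T\{|\tilde\beta|\le\ell\}\to0$ for every $\ell$.
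\item[(iii)] If $\delta<0$, then for all $\ell\ge1$,
\[
\kappa\,\ell^{\delta}\le\liminf_{T\to\infty}\pi_T\{|\tilde\beta|>\ell\}\le\limsup_{T\to\infty}\pi_T\{|\tilde\beta|>\ell\}\le C\,\ell^{\delta}.
\]
\end{enumerate}
In particular, the filter has a stationary distribution if and only if $3\gamma\sigma^2<kg_*$.
\end{theorem}
\begin{pf}
\emph{Step 1: the radial equation.} Take $\Omega_0=0$, so that $r=|\tilde\beta|$. On functions of $x=a\cdot p$,
\[
\cA\psi=k(1-x^2)\psi'+\frac k\zeta\big((1-x^2)\psi'\big)'=\frac k\zeta\,e^{-\zeta x}\big(e^{\zeta x}(1-x^2)\psi'\big)' .
\]
Under the probability density proportional to $e^{\zeta x}$ on $[-1,1]$, the mean of $x$ is $\coth\zeta-1/\zeta$. The mean of $1-x^2$ is $2/\zeta$ times this, by integration by parts. By Lemma \ref{Glem}, the mean of $G$ is therefore $g_*$. Define $\psi$ by
\[
\psi'(x)=\frac{\zeta e^{-\zeta x}}{1-x^2}\int_{-1}^xe^{\zeta y}\big(G(y)-g_*\big)\,\di y .
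\]
The integral vanishes at $x=\pm1$, so $\psi$ is smooth on $[-1,1]$. It satisfies $\cA\psi=k(G-g_*)$. With this $\psi$, equations \eqref{V} and \eqref{DV} give
\begin{equation}\label{bes}
\begin{gathered}
\cD V=\gamma^2\sigma^2\Big[F''+(\delta-1)\frac{F'}r\Big]+O(r^{q-3}),\\
V=F+O(r^{q-2}),\qquad \Gamma(V)=2\gamma^2\sigma^2F'^2+O(r^{2q-3}).
\end{gathered}
\end{equation}
Let $V_\pm$ correspond to $F_\pm'=r^{1-\delta}(1\pm r^{-1/2})$, for which $q=2-\delta$. The bracket in \eqref{bes} equals $\mp\frac12r^{-\delta-1/2}$ and dominates the remainder. Hence, for a large $r_0$,
\begin{equation}\label{pm}
\mp\cD V_\pm\ge\kappa r^{-\delta-1/2}\qquad(r\ge r_0).
\end{equation}

\emph{Step 2: divergence and return.} If $\delta>2$, normalize $F_-(\infty)=0$. Then $-V_-$ satisfies \eqref{sup} with $\mu=\delta-2$, and (i) follows as before. If $\delta\le2$, then $V_+\to\infty$ as $r\to\infty$. Started at any time and stopped on reaching $r\le r_0$, the process $V_+$ is a supermartingale bounded below, so its paths are bounded. But $r$ is almost surely unbounded, by Lemma \ref{tube} and L\'evy's zero-one law. The stopping time is therefore finite.

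\emph{Step 3: the upper bound for $\delta<0$.} Let $A$ exceed $|V_+|$ on $r_0\le r\le r_0+1$. For $y\ge A+1$, put
\[
g_y(u)=\int_{-\infty}^u\chi(u'-A)\,\chi(2-u'/y)\,\di u',
\]
and extend $g_y(V_+)$ by zero to $r\le r_0$. On $\{y\le V_+\le2y\}$, the rate $\Gamma(V_+)$ is comparable to $y^{2-2/q}=y^{1-\delta/q}$. Using $\cD g_y(V)=g_y'\cD V+\frac12g_y''\Gamma(V)$ and \eqref{pm}, we find
\[
\cD g_y(V_+)\le C-\kappa y^{-\delta/q}\,\one\{\tfrac54y\le V_+\le\tfrac74y\},
\]
with constants independent of $y$. The process $g_y(V_+)$ is nonnegative, and its initial value is bounded by a number $C_0$ independent of $y$. Thus
\[
\pi_T\{\tfrac54y\le V_+\le\tfrac74y\}\le Cy^{\delta/q}(1+C_0/T).
\]
Sum over a geometric sequence of $y$ with ratio $7/5$. Since $V_+\sim r^q/q$, this gives the upper bound in (iii).

\emph{Step 4: the lower bound for $\delta\le2$.} Put $\delta'=\min(\delta,0)$ and $q=2-\delta'$, and now build $V_-$ from $F_-'=r^{1-\delta'}(1-r^{-1/2})$. The bracket in \eqref{bes} increases with $\delta$, so $\cD V_-\ge\kappa r^{-\delta'-1/2}$ for large $r$. Define $A$ and $g_y$ as in Step 3, using $V_-$. Fix an interval $I_0\subset(r_0,\infty)$ of length two such that $V_-\ge A+1$ when $r\in I_0$. For large $y$,
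\[
\cD g_y(V_-)\ge\kappa\one\{r\in I_0\}-Cy^{-\delta'/q}\,\one\{y\le V_-\le2y\}.
\]
Since $g_y$ is bounded,
\begin{equation}\label{low}
\pi_T\{y\le V_-\le2y\}\ge\kappa y^{\delta'/q}\,\pi_T\{r\in I_0\}-C_y/T .
\end{equation}
Also, Lemma \ref{tube} gives, for every $\ell$,
\begin{equation}\label{irr}
\pi_T\{r\in I_0\}\ge\kappa_\ell\,\pi_T\{r\le\ell\}-1/T .
\end{equation}
If $\delta<0$, Step 3 and \eqref{irr} give $\liminf\pi_T\{r\in I_0\}\ge\kappa$. Then \eqref{low} gives the lower bound in (iii). If $\delta\ge0$, summing \eqref{low} over arbitrarily many disjoint intervals $[y,2y]$ shows that $\pi_T\{r\in I_0\}\to0$. Then \eqref{irr} completes (ii).

For a body at rest, $(\hat R,\hat\beta)$ is a time-homogeneous Feller process. If $\delta<0$, its occupation measures are tight, and the Krylov--Bogoliubov theorem gives a stationary distribution. If $\delta\ge0$, parts (i) and (ii) and dominated convergence show that a stationary distribution would give zero mass to every bounded set.
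\end{pf}

The function $G$ increases with $x$, has maximum $2$, and has uniform mean $4/3$ on $[-1,1]$. Hence $4/3<g_*<2$. Whatever the gyro noise, the filter thus has a stationary distribution if $\gamma\sigma^2\le4k/9$ and diverges if $\gamma\sigma^2\ge2k$. Even in the stable regime, the moments of the bias error of order $|\delta|$ and higher are unbounded in time.

\section{Global Stability in the Presence of Noise}\label{s7}
In this section $K$ has distinct eigenvalues, as in \cite{IS,source}, $\sigma_0>0$, and $\Omega_0=0$. Either \eqref{om} holds, or $\omega=0$ and $k>0$. We replace every $\sigma_j$, including $\sigma_0$, by $\varepsilon\sigma_j$ with $0<\varepsilon\le1$. The $\sigma_j$ are arbitrary, so this does not restrict the noise level. The symbols $N$ and $\eta$ keep their meaning for $\varepsilon=1$, and all constants are independent of $\varepsilon$.

The error is measured by the Lyapunov function of \cite{source},
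\[
\cE=U+\frac m2|\omega|^2+\frac1{2\gamma}|\tilde\beta|^2 ,
\]
which is comparable to $\vartheta^2+|\omega|^2+|\tilde\beta|^2$. By \eqref{eR}--\eqref{ev},
\begin{equation}\label{en}
\cD\cE=-k|s|^2-\omega\cdot D\omega+O\big(\varepsilon^2(1+k^2)\big).
\end{equation}
Without noise, the proportional correction therefore only adds dissipation.

Call the motion \emph{persistently tumbling} if there are $T_0,h_0>0$ such that
\begin{equation}\label{tum}
\frac1{T_0}\int_t^{t+T_0}|KR(u)n\times a|^2\,\di u\ge h_0\quad\text{for all $t\ge0$ and all unit vectors $n,a$.}
\end{equation}
For invertible $K$, a periodic motion has this property unless some body axis keeps a fixed inertial direction.

\begin{theorem}\label{stab}
Consider any of the following cases:
\begin{enumerate}
\item[(A)] $k$ is given by \eqref{sched};
\item[(B)] $k>0$ is constant;
\item[(C)] $k=0$ and the motion is persistently tumbling.
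\end{enumerate}
For every $q\ge1$ there is $\varepsilon_q>0$ such that, for all $\varepsilon\le\varepsilon_q$ and every initial state,
\begin{equation}\label{goal}
\limsup_{t\to\infty}\bE\,\cE_t^{\,q}\le C_q,\qquad
\limsup_{T\to\infty}\frac1T\int_0^T\bE\,\cE_t\,\di t\le C\varepsilon^2 .
\end{equation}
In case (A), one can take $\varepsilon_q=1$ for every $q$ and every choice of gains.
\end{theorem}

The two bounds are proved in turn.

\subsection{Boundedness of the Estimation Errors}
\begin{lemma}\label{Ylem}
In each case there is a function $Y\ge1$ of time and the state, comparable to $1+\cE$, with $\cD Y\le C$ and $\Gamma(Y)\le C\varepsilon^2Y$. It satisfies $\cD Y\le-3$ when $\cE$ is large and $\varepsilon$ is small. In case (A), $\cD Y\to-\infty$ as $\cE\to\infty$, uniformly in $\varepsilon\le1$.
\end{lemma}
\begin{pf}
\emph{Case (A).} Let $\cA_1=-\nabla\bar U\cdot\nabla$, $\cA_2=\frac12\Delta_N$ and $\psi_0=\bar U-A_0G$. By Lemma \ref{Glem}, on the compact set $\{G=0\}$ we have $\cA_1\psi_0=-|\nabla\bar U|^2<0$, and also $\cA_2\psi_0<0$ if $A_0$ is large. These inequalities persist near that set, and $G$ is bounded away from zero elsewhere. So for a small $\theta>0$,
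\[
-G+\theta\cA_i\psi_0\le-\kappa\quad\text{everywhere, for } i=1,2 .
\]
The function $\psi=\theta\psi_0/(1+\varepsilon^2k)$ meets the hypothesis of Lemma \ref{avg} uniformly in $\varepsilon$. It satisfies
\[
-kG+\cA\psi=k\Big[-G+\theta\,\frac{\cA_1\psi_0+\varepsilon^2k\,\cA_2\psi_0}{1+\varepsilon^2k}\Big]+O(1+|v|)\le-\kappa k+C(1+|v|).
\]
Take $F=r^2/2$. Since $k^4/r$ is bounded on $r\ge1$, equations \eqref{V} and \eqref{DV} give
\[
V=\tfrac12r^2+O(1+|v|),\quad \cD V\le-\kappa k+C(1+|v|^2),\quad \Gamma(V)\le C\varepsilon^2(r^2+|v|^2).
\]
Also $\cD|v|^2\le C-\kappa|v|^2$. For large $A$, the function $Y=\chi(r-1)V+A(1+|v|^2)$ therefore satisfies $\cD Y\le C-\kappa k-|v|^2$, and it has all the stated properties.

\emph{Case (B).} Put $Y=\cE+A+\chi(r-1)\,k\,\cI(|s|^2)/r$, with $A$ large. By \eqref{ito}, the last term replaces $|s|^2$ in \eqref{en} by its average, up to $O((1+|v|)/(1+r))$. This average is at least $\kappa$ by Lemma \ref{Glem}. Hence
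\begin{equation}\label{BC}
\cD Y\le-\kappa(1+|v|^2)+C\varepsilon^2+C\,\frac{1+|v|}{1+r}.
\end{equation}

\emph{Case (C).} We use a weighted time integral, as in Mazenc's construction of strict Lyapunov functions \cite{Maz}. Put
\[
H=\int_0^{T_0}\Big(1-\frac u{T_0}\Big)|KR(t+u)n\times a|^2\,\di u,\qquad f=mv\cdot\nabla\bar U+H .
\]
Integration by parts and \eqref{tum} give $\partial_tH\ge h_0-|\nabla\bar U|^2$. Both $H$ and $\nabla\bar U$ are annihilated by $\partial$. Let $f_1=s\cdot\nabla\bar U+\hat R\Omega\cdot\nabla H$. By \eqref{ev} and \eqref{ito}, on $r\ge1$,
\[
\cD f\ge h_0+f_1-|\nabla\bar U|^2-C\big(|v|+|v|^2+\varepsilon^2+1/r\big).
\]
By \eqref{zero}, $\bar f_1=|\nabla\bar U|^2$. Thus $Y=\cE+A-\iota\,\chi(r-1)(f-\cI f_1/r)$, with $0<\iota\le1$, satisfies
\[
\cD Y\le-\kappa|v|^2-\iota h_0+C\iota(|v|+|v|^2)+C\varepsilon^2+C\,\frac{1+|v|}{1+r}.
\]
For small $\iota$, Young's inequality gives \eqref{BC} again.

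In cases (B) and (C), the right side of \eqref{BC} is at most a negative constant when $\cE$ is large and $\varepsilon$ is small. The bounds on $Y$ and $\Gamma(Y)$ follow directly from the definitions. Multiplying $Y$ by a constant completes the proof.
\end{pf}

\noindent{\em Proof of the first bound in \eqref{goal}}: Fix $T$, and put $Z=Y^{q+2}/(Y+T-t)^2$ for $t\le T$. As a function of $(Y,t)$, it satisfies
\[
\partial_YZ\ge qZ/Y,\qquad |\partial_Y^2Z|\le C_qZ/Y^2,\qquad \partial_tZ\le2Z/Y .
\]
Where $\cD Y<0$, it follows that $\cD Z\le(Z/Y)(2+q\,\cD Y+C_q\varepsilon^2)$. By Lemma \ref{Ylem}, this is nonpositive for large $Y$, provided that $\varepsilon$ is small or we are in case (A). Where $Y$ is bounded, $\cD Z\le C_q(1+T-t)^{-2}$. Integration gives
\[
\bE\,Y_T^q\le Y_0^{q+2}/(Y_0+T)^2+C_q ,
\]
which proves the bound.\hfill$\square$

\subsection{Mean Square Accuracy}
\noindent{\em Proof of the second bound in \eqref{goal}}: It suffices to treat small $\varepsilon$, since in case (A) the first bound covers $\varepsilon$ bounded away from zero. Write $\langle f\rangle=\limsup_T\frac1T\int_0^T\bE f\,\di t$. Use the error state $X=(Q,v,b)$ with $b=\hat R\tilde\beta$, and put
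\[
X_i=(Q_i,0,0),\qquad d^2=|s|^2+|v|^2+|b|^2 .
\]
By Lemma \ref{Ylem}, we can fix $h>u_3+2$ such that $\cD(Y^2)\le-Y$ on $\{\cE\ge h-1\}$. Let $\cK=\{\cE\le h+3\}$. On $\cK$, the function $d$ is comparable to the distance from $\{X_0,\dots,X_3\}$.

\emph{Step 1: a strict Lyapunov function on $\cK$.} Without noise,
\[
\dot Q=(b-v-ks)^\times Q,\qquad \dot b=(\hat R\Omega-v-ks)\times b-\gamma s .
\]
So on $\cK$,
\[
\frac{\di}{\di t}\big(s\cdot(b\cdot\nabla)s\big)=|(b\cdot\nabla)s|^2+O\big((|s|+|v|)d\big).
\]
When \eqref{om} holds, we also have $\frac{\di}{\di t}(mv\cdot s)=|s|^2+O(|v|d)$. The critical points of $U$ are nondegenerate, so $|(b\cdot\nabla)s|^2+|s|^2\ge\kappa|b|^2$ on $\cK$. Define
\[
\Lambda=\cE-\iota^2m\,v\cdot s-\iota^3s\cdot(b\cdot\nabla)s .
\]
For small $\iota$,
\[
\dot\Lambda\le-\kappa|v|^2-\iota^2|s|^2-\iota^3|(b\cdot\nabla)s|^2+C\iota^2|v|d+C\iota^3|s|d\le-(\kappa\iota^3-C\iota^4)d^2 .
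\]
If $\omega=0$, the term $-\iota^2|s|^2$ is supplied by $-k|s|^2$ in \eqref{en}. Fix $\iota$ so small that the last coefficient is positive and $|\Lambda-\cE|<1$ on $\cK$. With noise, we then have
\begin{equation}\label{Lam}
\cD\Lambda\le-\kappa d^2+C\varepsilon^2,\qquad\Gamma(\Lambda)\le C\varepsilon^2\qquad\text{on }\cK .
\end{equation}
Each function $g$ used below is constant on $[h+2,\infty)$, so $g(\Lambda)$ extends smoothly by a constant outside $\cK$. Taking the concave function with $g'(u)=\chi(h+2-u)$ gives
\begin{equation}\label{d2}
\big\langle d^2\,\one\{\cE\le h\}\big\rangle\le C\varepsilon^2 .
\end{equation}

This does not yet control the time spent near the three saddles. Let $O_i$ be the ball of radius $B\varepsilon$ around $X_i$. By \eqref{Lam}, we can fix $B$ so that $\cD\Lambda\le-\varepsilon^2$ on $\cK\setminus\bigcup_iO_i$. Each $X_i$ is a critical point of $\Lambda$, so $|\Lambda-u_i|\le A\varepsilon^2$ on $O_i$ for a fixed $A$. Put $u_4=h+2$ and
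\[
L_i=\{X\in\cK:\ u_1/2\le\Lambda\le u_i-2A\varepsilon^2\}\setminus\bigcup_jO_j,\qquad 1\le i\le4 .
\]

\emph{Step 2: gyro noise moves the state below each saddle.} We claim that
\begin{equation}\label{sad}
\langle\one_{O_i}\rangle\le C\langle\one_{L_i}\rangle,\qquad i=1,2,3 .
\end{equation}
Use the coordinates $x=\varepsilon^{-1}(\log(QQ_i\T),v,b)$, and let $k_*$ be the value of $k$ at $\hat\beta=\beta$. While $|x|\le2L$, for any fixed $L$ and all small $\varepsilon$,
\[
\di x=f_x\,\di t+\big(\sigma_0\,\di\eta_0-k_*\,\di\eta,\ \di\eta/m,\ -\gamma\,\di\eta\big)+\di\mathcal M .
\]
Here $|f_x|\le C(1+|x|)$ with $C$ independent of $L$, and the martingale $\mathcal M$ has coefficients $O(\varepsilon L)$. The middle component is omitted if $\omega=0$.

Let $e$ be a unit negative direction of the Hessian of $U$ at $Q_i$, and put $\hat e=(e,0,0)$. We have $\Lambda=U$ when $v=b=0$. By Taylor's theorem, there are $\nu\in(0,\frac12)$ and $\kappa$, independent of $L$, such that for small $\varepsilon$,
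\begin{equation}\label{cone}
\Lambda\le u_i-\kappa L^2\varepsilon^2\quad\text{whenever }|x-L\hat e|\le\nu L .
\end{equation}

Suppose $X_t\in O_i$, and let $0<\tau\le1$. Consider the event that, for all $0\le u\le\tau$,
\[
|\eta(t+u)-\eta(t)|\le1,\qquad \big|\sigma_0\big(\eta_0(t+u)-\eta_0(t)\big)-(u/\tau)Le\big|\le1 .
\]
It has a conditional probability $p_0(L,\tau)>0$ that does not depend on $t$ or $\varepsilon$. By Doob's inequality, for small $\varepsilon$ the increment of $\mathcal M$, stopped when $|x|=2L$, stays below $1$ except with probability $p_0/2$. When both events occur, Gronwall's inequality gives, up to that stopping time,
\[
|x_{t+u}-(u/\tau)L\hat e|\le C(B+1+\tau L).
\]
Choose $\tau$ small and then $L$ large, so that the right side is at most $\nu L$, $L>2B$, and $\kappa L^2>2A$ in \eqref{cone}. Then the stopping does not occur, and $X_{t+\tau}\in L_i$ for small $\varepsilon$. Thus $\bP(X_{t+\tau}\in L_i)\ge\frac12p_0\,\bP(X_t\in O_i)$, which proves \eqref{sad}.

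\emph{Step 3: induction over the critical values.} For $1\le i\le4$, take
\[
g_i'(u)=\chi\Big(\frac{6u}{u_1}-2\Big)\,\chi\Big(\frac{u_i-u}{A\varepsilon^2}-1\Big).
\]
The factor $g_i'(\Lambda)$ equals $1$ on $L_i$. It vanishes on $O_0$ and on $O_j$ for $j\ge i$. The second derivative $g_i''(\Lambda)$ is positive only where $u_1/3\le\Lambda\le u_1/2$. On that set it is bounded, $\cE\le h$, and $d\ge\kappa$. By \eqref{Lam},
\[
\cD g_i(\Lambda)\le\varepsilon^2\Big[-\one_{L_i}+C\sum_{0<j<i}\one_{O_j}+Cd^2\,\one\{\cE\le h\}\Big].
\]
With \eqref{d2}, this gives $\langle\one_{L_i}\rangle\le C\sum_{0<j<i}\langle\one_{O_j}\rangle+C\varepsilon^2$. By \eqref{sad} and induction on $i$, the quantities $\langle\one_{O_1}\rangle$, $\langle\one_{O_2}\rangle$, $\langle\one_{O_3}\rangle$ and $\langle\one_{L_4}\rangle$ are all at most $C\varepsilon^2$.

A point of $\{\cE\le h\}$ outside these four sets has $\Lambda\le u_1/2$. On the compact set $\cK\cap\{\Lambda\le u_1/2\}$, the function $d$ vanishes only at $X_0$, so $\cE\le Cd^2$ there. Hence $\langle\cE\,\one\{\cE\le h\}\rangle\le C\varepsilon^2$.

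Finally, $d\ge\kappa$ on $\{h-1\le\cE\le h\}$. By the choice of $h$,
\[
\cD\big(\chi(\cE-h+1)Y^2\big)\le-\kappa\,\cE\,\one\{\cE>h\}+Cd^2\,\one\{\cE\le h\}.
\]
Together with \eqref{d2}, this gives $\langle\cE\,\one\{\cE>h\}\rangle\le C\varepsilon^2$ and completes the proof of Theorem \ref{stab}.\hfill$\square$

\section{Conclusion}\label{s8}
Almost global stability without noise does not ensure that an attitude and bias estimator stays bounded with noise. Under arbitrarily weak white noise, the variational estimator diverges for a body at rest or near a steady spin. The complementary filter tolerates noise up to a threshold, which was found exactly in the isotropic case at rest. The scheduled correction \eqref{sched} removes the threshold for both estimators, and needs no projection, leakage or knowledge of the noise.

These results do not contradict the noise-free theorems of \cite{source}, or its simulation with bounded noise. The divergence is a long-time statement. We have not estimated the time for which a well-initialized estimator remains accurate, and that time may be very long when the noise is weak. We assumed continuous measurements, isotropic white noise in each sensor, a scalar bias gain and $\Phi(x)=x$. Matrix bias gains, sampled measurements and the exact threshold for general motions remain open.

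\end{document}
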